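# STEPSTONE: The trade-off between accuracy and steepness for pseudoinverses learned from noiseless data

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing a stimulus that evokes a prescribed neural response amounts to inverting a many-to-one map from $n$ parameters to $m<n$ responses. Any one pseudoinverse will do, and PATHFINDER (Goswami and Grover 2022) uses this freedom to pick the one supported by the most data. We determine what the freedom is worth. We assume $N$ noiseless, uniformly drawn samples of an $s$-Hölder forward map, $s\ge1$, that is stably invertible in $m$ known parameters when the others are frozen. Among estimates with Lipschitz constant $\Lambda$ above a fixed threshold, the minimax mean absolute response error has order
$$N^{-s/n}\Lambda^{-(n-m)/(2n-m)}+N^{-1/m-(s-1)/n}.$$
The bounds match up to constants for $s<2$, and up to a power of $\log\Lambda$ for $s\ge2$. For bounded $\Lambda$, no method beats the rate $N^{-s/n}$ of naive inversion. Steeper estimates can be polynomially better. However, for $\Lambda\le N^{1/m}$, the vanishing-regularization limit of PATHFINDER over all $\Lambda$-Lipschitz maps obtains none of this gain.

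## 1 Introduction

Neuromodulation treats disease by driving neurons with a designed stimulus, such as a current waveform. The designer knows which response is wanted and must find parameters that evoke it, usually from few recorded stimulus–response pairs. Parameters typically outnumber responses, so the forward map has many pseudoinverses, that is, right inverses.

Goswami and Grover (2022) suggested that this ambiguity is an asset. Their method, PATHFINDER, regresses stimuli on responses while learning which samples to keep. In simulations it beats naive inversion (NI), which fits the forward map and then inverts the fit. As a possible explanation they propose *maximization bias*: the method favors the pseudoinverse containing the most samples. Their theorem concerns the population objective with noiseless data and gives no rate. This leaves two questions. How much can any method gain by choosing its pseudoinverse from the data? And is maximizing the number of fitted samples the way to do it?

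We answer both questions for the class of forward maps defined in Sec. 2. The gain is governed by how steep the learned inverse may be. A stimulus is unusually reliable when it is very close to a recorded one. An accurate inverse must therefore linger near recorded stimuli and cross the gaps between them quickly. An inverse that fits as many samples as its slope allows has no slope left over for lingering.

Sec. 3 reviews earlier work. Sec. 4 describes STEPSTONE, an estimator that balances lingering against crossing. Sec. 5 shows that this balance has the optimal exponents and that maximization bias forfeits the gain. Sec. 6 discusses the results and their limits. The supplement contains the proofs.

## 2 Problem Statement and Notation

Let $n>m\ge1$ and $k=n-m$. A stimulus is $\theta=(x,z)\in\Theta=[-2,2]^n$, with $x\in\mathbb R^m$ and $z\in\mathbb R^k$. The desired responses form $\mathcal R=[0,1]^m$.

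Fix $s\ge1$. The norm $\|g\|_{C^s}$ bounds the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones. Thus $s=1$ means Lipschitz. For a sufficiently large constant $L$, let $\mathcal G$ consist of the maps $g:\Theta\to\mathbb R^m$ with $\|g\|_{C^s}\le L$ such that, for all $x,x',z$,
$$\|g(x,z)-g(x',z)\|\ge\|x-x'\|/L,\qquad g([-2,2]^m,z)\supseteq\mathcal R. \tag{1}$$
Let $x_g(r,z)$ solve $g(x,z)=r$. By (1), it is Lipschitz in $(r,z)$, uniformly over $\mathcal G$. Every function $z(r)$ then gives a pseudoinverse $r\mapsto(x_g(r,z(r)),z(r))$.

*Problem Statement:* We observe $(\theta_i,r_i)_{i=1}^N$, with $\theta_i=(x_i,z_i)$ independent and uniform on $\Theta$, and $r_i=g(\theta_i)$. A possibly randomized estimator returns $\hat f:\mathcal R\to\Theta$. For $1\le p<\infty$, its error is
$$\mathrm{Err}_p(\hat f)=\sup_{g\in\mathcal G}\Big(\mathbb E\int_{\mathcal R}\|g(\hat f(r))-r\|^p\,dr\Big)^{1/p}.$$
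The case $p=1$ corresponds to the mean absolute error used to evaluate PATHFINDER.

For $1\le q\le\infty$, let $\mathcal F_q(\Lambda)$ be the set of Lipschitz maps $f:\mathcal R\to\Theta$ with $\|\nabla f\|_{L^q(\mathcal R)}\le\Lambda$. So $\mathcal F_\infty(\Lambda)$ is the set of $\Lambda$-Lipschitz maps, while finite $q$ models a Jacobian penalty. We seek the smallest error among estimators with values in $\mathcal F_q(\Lambda)$.

Throughout, $h=N^{-1/n}$ and $N$ is sufficiently large. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $n,m,s,L,p,q$.

## 3 Background and existing approaches

**Naive inversion:** From noiseless random samples, the forward map can be recovered at rate $N^{-s/n}$ in $L^p$ (Krieg, Novak and Sonnleitner 2022). The supremum norm costs an extra logarithmic factor (Bauer et al. 2017). These lower bounds do not transfer to our problem, because a pseudoinverse occupies a null set of the estimator's own choosing. Rates for inversion from noisy data are known for a root of a regression function (Nazin, Polyak and Tsybakov 1992) and for planar bijections (Okuno and Imaizumi 2021). Neither setting involves a choice among preimages.

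**Direct inverse regression:** After rescaling, PATHFINDER minimizes
$$\sum_i w_i\|f(r_i)-\theta_i\|^2+\beta\sum_i w_i^2 \tag{2}$$
over regressors $f$ and probability vectors $w$. Its guarantee is for small $\beta$. Wetzel (2026) inverts non-injective maps by predicting corrections to nearby anchor samples. Our estimator shares the idea of anchors.

**Accuracy versus stability:** Fitting noisy high-dimensional data with few parameters forces a large Lipschitz constant (Bubeck and Sellke 2021). So does recovering two distant signals that have similar measurements (Gottschling et al. 2025). Our mechanism is different. There is no noise, and an exact pseudoinverse with bounded Lipschitz constant exists. Steepness is needed only to stay where the forward map is known.

**Curves through random points:** Arias-Castro et al. (2005) count the random points that a regular curve or surface can contain. Our lower bound also uses the scale-by-scale counting of greedy lattice animals (Martin 2002; Gouéré and Marchand 2008) and a first-passage argument in the manner of Kesten (1986). We prove the versions we need.

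## 4 STEPSTONE

STEPSTONE has one parameter $u\in[N^{1/n-1/m},1]$, the factor by which it aims to beat the error $h^s$. Put
$$\delta=1/\lfloor1/(uh)\rfloor,\qquad d=(N\delta^m)^{-1/k}\le1,\qquad \eta=u^p .$$

1. Among the first $\lfloor N/2\rfloor$ samples, keep those with $\|z_i\|\le d$. Cut $\mathcal R$ into cubic cells of side $\delta$. The *anchor* of a cell is the kept sample whose response is nearest to the cell's center.
2. Form the step function that equals the anchor's $z_i$ on each cell. Set it to zero outside $\mathcal R$, or everywhere if no sample was kept. Let $\hat z(r)$ be its average over the cube of side $\eta\delta$ centered at $r$.
3. Select, measurably, a member $\tilde g$ of the compact set $\mathcal G$ that agrees with all $N$ samples. Return $\hat f(r)=(x_{\tilde g}(r,\hat z(r)),\hat z(r))$.

The width $d$ leaves about one kept sample per cell. For most targets, $\hat f(r)$ is then within about $uh$ of an anchor, and the error is about $uh^s$. For a fraction $\eta$ of the targets, $\hat f$ is crossing between anchors, with error about $h^s$ and slope about $u^{-n/k}/\eta$. The choice $\eta=u^p$ balances the two contributions. Taking $\hat z\equiv0$ instead gives a form of NI.

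## 5 Results

### 5.1 The optimal trade-off

Define
$$\gamma=\frac{k}{n+pk(1-1/q)},\qquad \iota=\begin{cases}0,&1\le s<2,\\ \lfloor s\rfloor,&s\ge2.\end{cases}$$

**Theorem 1.** *In the setting of Sec. 2, there is a constant $\Lambda_0\ge4$ such that the following hold for all large $N$, uniformly in $\Lambda\ge\Lambda_0$.*

*(a) For a suitable $u$, STEPSTONE takes values in $\mathcal F_q(\Lambda)$ and satisfies*
$$\mathrm{Err}_p\lesssim N^{-s/n}\Lambda^{-\gamma}+N^{-1/m-(s-1)/n}.$$
*Its NI form takes values in $\mathcal F_\infty(\Lambda_0)$ and has $\mathrm{Err}_p\lesssim N^{-s/n}$.*

*(b) Every estimator with values in $\mathcal F_q(\Lambda)$ satisfies*
$$\mathrm{Err}_p\gtrsim N^{-s/n}\Lambda^{-\gamma}(\log\Lambda)^{-\iota}+N^{-1/m-(s-1)/n}.$$
*The second term is a lower bound for unconstrained estimators as well.*

*Proof.* See Supp. Sec. 1 for (a) and Supp. Secs. 2–4 for (b). ∎

Part (b) covers every training procedure. In particular, it covers PATHFINDER with any $\beta$ and any regressor network that obeys the Jacobian bound.

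### 5.2 Maximization bias forfeits the gain

Say that $f$ *fits* sample $i$ if $r_i\in\mathcal R$ and $f(r_i)=\theta_i$. Let $K^*$ be the largest number of samples fitted by a member of $\mathcal F_\infty(\Lambda)$.

Run (2) over this compact class, on the samples with $r_i\in\mathcal R$. Uniform weights on $K^*$ fitted samples give the value $\beta/K^*$. Hence any limit point $(f,w)$ of global minimizers as $\beta\downarrow0$ has zero weighted residual and $\sum w_i^2\le1/K^*$. By Cauchy–Schwarz, at least $K^*$ weights are nonzero, so $f$ fits $K^*$ samples. The next theorem therefore applies to this limit, however ties are broken.

**Theorem 2.** *In the setting of Sec. 2, fix $\tau\in(0,1]$. There is $c_\tau>0$ such that, for all large $N$ and all $\Lambda_0\le\Lambda\le N^{1/m}$, every estimator with values in $\mathcal F_\infty(\Lambda)$ that always fits at least $\tau K^*$ samples has*
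$$\mathrm{Err}_p\ge c_\tau N^{-s/n}.$$
*In this range, STEPSTONE achieves $\mathrm{Err}_p\lesssim N^{-s/n}\Lambda^{-k/(n+pk)}$ within the same class.*

*Proof.* See Supp. Sec. 5. ∎

### 5.3 An example

Take $n=50$ and $m=2$, the dimensions of the neuron experiment of Goswami and Grover, with $s=p=1$ and $q=\infty$. The minimax error has order
$$N^{-1/50}\Lambda^{-24/49}+N^{-1/2}.$$
The rate $N^{-1/2}$, which does not depend on the number of parameters, is attainable exactly when $\Lambda\gtrsim N^{49/50}$. At $\Lambda=\sqrt N$, the optimal error is about $N^{-0.265}$. The small-$\beta$ limit of PATHFINDER then has error at least $cN^{-0.02}$.

## 6 Discussion and Limitations

**Direct regression versus NI:** With a bounded Jacobian, even one bounded only on average, NI already has the optimal rate on $\mathcal G$. Any advantage of direct regression in that regime must come from constants, easier optimization or further structure in $g$.

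**How many samples to fit:** For the maps in our lower bound, a $\Lambda$-Lipschitz inverse can fit at least $cN^{m/n}\Lambda^{mk/n}$ samples when $\Lambda\le N^{1/m}$. A fixed pseudoinverse almost surely fits none, so maximization bias is a large effect when $n>m$. STEPSTONE uses only $O(N^{m/n}\Lambda^{mk/(n+pk)})$ anchors. Theorem 2 shows that such restraint is necessary for any gain in rate.

**Limitations:** We assume noiseless responses and a known split of the parameters satisfying (1). The results are asymptotic and worst-case, so they do not contradict the reported small-sample simulations. Theorem 2 does not cover a tuned positive $\beta$ or a smaller regressor family. We do not claim that step 3 of STEPSTONE is computationally efficient. For $s\ge2$, the logarithmic gap in Theorem 1 remains open.

# Supplementary Material

## Supp. 1 Proof of Theorem 1(a)

The first lemma is a local form of the standard bound for functions with scattered zeros (Narcowich, Ward and Wendland 2005).

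**Lemma 1.** *For each $\theta\in\Theta$ there is a random $H\ge h$, depending only on the second half of the sample, with $\mathbb E(H/h)^{sp}\lesssim1$ and the following property. If $\|\phi\|_{C^s}\le2L$ and $\phi$ vanishes at every $\theta_i$, then*
$$\|\phi(\theta)\|\lesssim(H/h)^s\,h^{s-1}\min\{h,\ \min_i\|\theta-\theta_i\|\}.$$

*Proof.* For each $\rho=2^jh\le1$ with $j\ge0$, fix a cube $B_\rho\subseteq\Theta$ of side $\rho$ containing $\theta$. Cut it into $M^n$ equal subcubes, where $M$ is a large constant. Let $H$ be the least $\rho$ for which every subcube contains a second-half sample, or $H=1$ if there is no such $\rho$. Then $\mathbb P(H>2^jh)\lesssim\exp(-c2^{jn})$, which gives the moment bound.

Put $t=\min_i\|\theta-\theta_i\|$. It suffices to show that $\|\phi(\theta)\|\lesssim H^{s-1}\min(H,t)$. This is clear if $H=1$.

Otherwise, let $P$ be the Taylor polynomial of $\phi$ at $\theta$, of degree $\lceil s\rceil-1$. It is $O(H^s)$ at each sample in $B_H$. Markov's inequality for polynomials gives
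$$\sup_{B_H}\|P\|\le CH^s+(C/M)\sup_{B_H}\|P\|.$$
For large $M$, it follows that $P=O(H^s)$ on $B_H$, and that its derivatives of order $j$ are $O(H^{s-j})$. In particular, $\|\phi(\theta)\|\lesssim H^s$. If $t\le H$, evaluating the Taylor expansion at the nearest sample gives $\|\phi(\theta)\|\lesssim tH^{s-1}$. ∎

**Steepness.** Call the concentric subcube of side $(1-\eta)\delta$ the core of a cell. On each core, $\hat z$ equals the anchor's $z_i$. The remainder of $\mathcal R$ has measure at most $m\eta$, and there $\|\nabla\hat z\|\lesssim d/(\eta\delta)\le u^{-n/k}/\eta$. Since $x_{\tilde g}$ is Lipschitz,
$$\|\nabla\hat f\|_{L^q}\le C_0u^{-n/k}\eta^{1/q-1}=C_0u^{-1/\gamma}.$$

**Error.** Put $\theta^*(r)=(x_g(r,\hat z(r)),\hat z(r))$. For fixed $g$, this depends only on the first half of the sample. By (1) for $\tilde g$,
$$\|g(\hat f(r))-r\|\lesssim\|\hat f(r)-\theta^*(r)\|\le L\|(g-\tilde g)(\theta^*(r))\|.$$
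Apply Lemma 1 to $g-\tilde g$, conditionally on the first half. The $p$-th moment of the error is $O(h^{sp})$ for every $r$. The same argument with $\hat z\equiv0$ proves the claim about NI.

If $r$ lies in a core with anchor $i$, then (1) gives $\|\theta^*(r)-\theta_i\|\le L\|r-r_i\|$. Since $g(\cdot,z)$ is Lipschitz and covers $\mathcal R$, the preimage of a set $E\subseteq\mathcal R$ has measure $\gtrsim|E|$. So, for $t\delta\le1$, a first-half sample is kept and has its response within $t\delta$ of the cell's center with probability $\gtrsim d^k(t\delta)^m=t^m/N$.

The anchor is therefore missing, or farther away than $t\delta$, with probability at most $e^{-ct^m}$. By Lemma 1, the $p$-th moment of the error on a core is $\lesssim(h^{s-1}\delta)^p$.

Altogether, $\mathrm{Err}_p^p\lesssim h^{sp}(u^p+\eta)\lesssim(uh^s)^p$. Take $\Lambda_0\ge C_0$ and $u=\max\{(\Lambda/C_0)^{-\gamma},N^{1/n-1/m}\}$. ∎

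## Supp. 2 A hard prior

The forward map must be drawn before the samples. The estimator may then seek out places where the samples cluster, or where the data reveal that $g$ is near the edge of the prior's support. We measure both effects by a single mark $\kappa$.

**The forward map.** Put $J=\lfloor s\rfloor$. Fix $s<s_1<s_2<J+1$, set $\alpha=s_2-J\in(0,1)$, and fix $A>2n/(s_2-s_1)$. Let $\varphi$ be smooth, supported in $[-1,1]^n$, and equal to 1 on $[-\frac12,\frac12]^n$.

For $j\ge0$ and $\nu\in\mathbb Z^n$, draw independent polynomials $P_{j\nu}$ of degree at most $J$. Their coefficient vectors have density proportional to $(1-\|P\|^2)^A$ on the Euclidean unit ball. Set
$$\xi(\theta)=c_0h^s\sum_{j,\nu}2^{-js_1}(\varphi P_{j\nu})(2^j\theta/h-\nu),\qquad g(x,z)=x+(\xi(x,z),0,\dots,0).$$
Level $j$ has $C^s$ norm $O(c_02^{j(s-s_1)})$. For small $c_0$, we thus have $\|\xi\|_{C^s}\le1$, $|\xi|\le h/2$ and $\mathrm{Lip}(\xi)\le\frac12$. Hence $g\in\mathcal G$.

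The map $\Psi(x,z)=(g(x,z),z)$ is a bijection of $\mathbb R^n$ that moves points by at most $h/2$. It is $\frac32$-Lipschitz and has a 2-Lipschitz inverse. From now on, probabilities include the draw of $g$.

**The points.** Tile $\mathbb R^n$ by half-open grid cubes of side $h$, called simply *cubes* below. Let $\Pi$ be the union of a Poisson process of intensity $N$ and one independent uniform point in each cube. With probability $1-o(1)$, the Poisson process has at least $N$ points in $\Theta$. We can therefore couple $\Pi$ with the sampled stimuli, independently of $g$, so that $\Pi$ contains them on an event $\Omega$ of probability $1-o(1)$.

**The marks.** For a cube $Q$, let
$$\omega_Q=\inf\,2^{j(s_2-s_1)}(1-\|P_{j\nu}\|)\le1,$$
where the infimum runs over all $(j,\nu)$ with $2^{-j}h\nu$ within $2\sqrt n\,h$ of $Q$. Then
$$\mathbb P(\omega_Q<t)\lesssim\sum_j2^{jn}\big(t2^{-j(s_2-s_1)}\big)^A\lesssim t^A,$$
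so $\mathbb E\,\omega_Q^{-2n}\lesssim1$.

For $y\in\Pi\cap Q$, let $he_1\le\dots\le he_J$ be the distances from $y$ to its $J$ nearest neighbors in $\Pi$. Every cube is occupied, so $e_J\le C$. Define
$$\kappa(y)=\max\big\{1,\ (\omega_Q\,e_1\cdots e_{J-1}\,e_J^{\alpha})^{-1}\big\},\qquad
\mathcal C_u=\bigcup_{y\in\Pi}\bar B\big(\Psi(y),\ h\min\{u\kappa(y),2\sqrt n\}\big).$$
For any estimate $\hat f=(\hat x,\hat z)$, let $\mu_u$ be the measure of $\{r\in\mathcal R:(r,\hat z(r))\notin\mathcal C_u\}$.

**Lemma 2.** *For every estimator and every $u\in(0,1]$,*
$$\mathrm{Err}_p(\hat f)^p\gtrsim(uh^s)^p\,\mathbb E[1_\Omega\,\mu_u].$$

*Proof.* Fix $r$, and put $\theta=\hat f(r)$ and $E=\|g(\theta)-r\|$. Let $y_0\in\Pi$ be nearest to $\theta$, at distance $he_0\le\sqrt n\,h$. We first show that
$$\mathbb E[1_\Omega E^p]\gtrsim\mathbb E\big[1_\Omega\,(h^se_0/\kappa(y_0))^p\big]. \tag{3}$$

Assume $e_0>0$. Let $y_1,\dots,y_J$ be the nearest neighbors of $y_0$, in order, and put $\rho=\max(e_0,e_J)$. For every $y\in\Pi$ we have $\|\theta-y\|\ge\max\{he_0,\|y-y_0\|/2\}$. So $\|\theta-y_i\|\ge he_i/2$, and all points other than $y_0,\dots,y_{J-1}$ lie at distance at least $h\rho/2$ from $\theta$.

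Select $(j,\nu)$, with $2^{-j}\asymp\rho$, whose bump $\varphi(2^j\cdot/h-\nu)$ equals 1 at $\theta$ and is supported in the open ball of radius $h\rho/2$ about $\theta$. Consider the polynomial
$$P^*(y)=\prod_{i=0}^{J-1}\frac{\langle y-y_i,\ \theta-y_i\rangle}{h\rho\,\|\theta-y_i\|}.$$
Its product with the bump vanishes on $\Pi$. Since $\|\theta-y_i\|\le2h\rho$, its coefficients in the variable $2^jy/h-\nu$ are bounded. Moreover, $P^*(\theta)\gtrsim\rho^{-J}e_0\cdots e_{J-1}$.

For fixed $(j,\nu)$, let $W$ be the space of polynomials of degree at most $J$ whose product with this bump vanishes on $\Pi$. Condition on $\Pi$, the sampled stimuli, the estimator's randomness, all other polynomials, and the component $P^\perp$ of $P_{j\nu}$ orthogonal to $W$. On $\Omega$, this determines the data. It therefore also determines $\theta$ and whether $(j,\nu)$ is selected.

The remaining component of $P_{j\nu}$ equals $RZ$, where $Z$ is spherically symmetric in $W$ with a law depending only on $\dim W$, and $R=(1-\|P^\perp\|^2)^{1/2}$. If $(j,\nu)$ is selected and $Q$ is the cube containing $y_0$, then
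$$R\ge1-\|P_{j\nu}\|\gtrsim\omega_Q\,\rho^{s_2-s_1}.$$
The first coordinate of $g(\theta)$ is an affine function of this component, with gradient of norm $\gtrsim h^s\rho^{s_1}P^*(\theta)$. By symmetry and convexity, the conditional $L^p$ norm of $E$ is at least a constant times
$$R\,h^s\rho^{s_1}P^*(\theta)\gtrsim h^s\omega_Q\,\rho^{\alpha}e_0\cdots e_{J-1}\ge h^se_0/\kappa(y_0).$$
Taking expectations and summing over the selected pair proves (3).

Now suppose that $(r,\hat z(r))\notin\mathcal C_u$ and $E\le uh/2$. Then
$$\|(r,\hat z(r))-\Psi(y_0)\|\le uh/2+\tfrac32he_0\le2\sqrt n\,h.$$
The left side must therefore exceed $uh\kappa(y_0)$, which gives $e_0/\kappa(y_0)\ge u/3$. Thus, outside $\mathcal C_u$, either $E\ge uh^s/2$ or $h^se_0/\kappa(y_0)\ge uh^s/3$. Apply (3), integrate over $r$, and bound the prior average by the supremum over $\mathcal G$. ∎

## Supp. 3 Curves in the random environment

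In a grid of congruent boxes, two boxes are adjacent if their closures touch. An *animal* is a finite connected set of boxes. At most $e^{CT}$ animals of size $T$ contain a given box.

A *track* is a curve $t\mapsto(t,r',\zeta(t))$ for $t\in[0,1]$. Here $r'\in[0,1]^{m-1}$ is fixed and $\zeta:[0,1]\to[-2,2]^k$ is Lipschitz. We write $\mathrm{TV}(\zeta)$ for the total variation of $\zeta$.

Fix $\epsilon_0\in(0,\frac1{4n}]$ with $\alpha(1+\epsilon_0)<1$. For $l\ge0$, put
$$\pi_l=\begin{cases}2^{-ln(1+\epsilon_0)},&J=1,\\ (l+1)^{J-1}2^{-ln},&J\ge2.\end{cases}$$
Let $Y_l(U)$ count the $y\in\Pi$ with $\kappa(y)\ge2^l$ and $\Psi(y)\in U$.

**Lemma 3.** *(a) For every bounded Borel set $U$, we have $\mathbb E\,e^{cY_l(U)}\le e^{C\pi_lN|U|}$.*

*(b) Fix a grid of boxes of volume $1/(\pi_lN)$, with all sides at least $N^{-3}$. Suppose that the side is $a\le(\log N)^{-2}$ in the first coordinate and $b$ in each of the last $k$. With probability at least $1-1/N$, the following holds for every track. If $U$ is the union of the boxes within a fixed number of steps of the track, then*
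$$Y_l(U)\lesssim1/a+\mathrm{TV}(\zeta)/b.$$

*Proof.* (a) Let $N_Q=|\Pi\cap Q|$. For $F\ge0$,
$$\mathbb E\Big[e^{N_Q}\sum_{y_0,\dots,y_J\in\Pi\ \mathrm{distinct}}F(y_0,\dots,y_J)\Big]\lesssim N^{J+1}\int F. \tag{4}$$
To see this, split the tuples according to which entries are Poisson points. The multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4) replaces the sum over those entries by an integral against the intensity, with the points added to the process. Adding them raises $N_Q$ by at most $J+1$. The other entries are independent, each with density $N$ on its own cube.

Let $Y_Q\le N_Q$ be the contribution of $\Pi\cap Q$ to $Y_l(U)$. Then $e^{Y_Q}-1\le Y_Qe^{N_Q}$. Bound the indicator of $\kappa\ge2^l$ by $(2^{-l}\kappa)^\sigma$, with $0<\sigma\le2n$. Bound the term given by the nearest neighbors by a sum over all tuples within $Ch$. Applying (4) conditionally on $g$ gives
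$$\mathbb E[e^{Y_Q}-1\mid g]\lesssim2^{-l\sigma}\omega_Q^{-\sigma}\,I(\sigma)^{J-1}I(\alpha\sigma)\,N\,|Q\cap\Psi^{-1}U|,$$
where $I(\sigma)=\int_{\|v\|\le C}\|v\|^{-\sigma}dv$. Here conditioning on $g$ means conditioning on all the polynomials.

If $J=1$, take $\sigma=n(1+\epsilon_0)$. Otherwise take $\sigma=n-1/(l+1)$, for which $I(\sigma)\lesssim l+1$. In both cases $I(\alpha\sigma)\lesssim1$. Also $|Q\cap\Psi^{-1}U|\le2^n|U\cap3Q|$, where $3Q$ is the concentric tripled cube. Hence
$$\mathbb E\,e^{Y_Q}\le\exp(C\pi_lN|U\cap3Q|).$$
Each $Y_Q$ depends only on the points and polynomials located within $Ch$ of $Q$. So the cubes split into boundedly many classes, within each of which the $Y_Q$ are independent. Hölder's inequality across the classes proves (a).

(b) At most $N^Ce^{CT}$ animals of size $T$ meet $\Theta$. By (a), Markov's inequality and a union bound, all such animals with $T\ge\log^2N$ have $Y_l\le C'T$, with probability at least $1-1/N$. The set $U$ is an animal of size at least $1/a$. Cutting the track into pieces of duration at most $a$ and variation at most $b$ shows that its size is $\lesssim1/a+\mathrm{TV}(\zeta)/b$. ∎

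For a constant $u_0$ fixed in the next proof, define the *cost* of a curve as its length outside $\mathcal C_{u_0}$. A track can oscillate inside $\mathcal C_{u_0}$ at no cost. The next lemma shows that this rarely moves it far.

**Lemma 4.** *There is a constant $u_0\in(0,1]$ such that, for every $\epsilon>0$, there is $V_0(\epsilon)$ with the following property. For $V_0\le V\le N^2$, with probability $1-o(1)$, every track of cost at most $V$ admits a piecewise linear interpolant $\bar\zeta$ and a finite union of intervals $S$ such that*
$$|S|\le\epsilon,\qquad \mathrm{TV}(\bar\zeta)\le CV,\qquad \|\bar\zeta-\zeta\|\le hV^{1/n}\ \text{ outside }S.$$
*Moreover, $\bar\zeta=\zeta$ at the endpoints of these intervals. The constant $C$ does not depend on $\epsilon$.*

*Proof.* We use the following fact twice. Suppose that the boxes of a grid are flagged, each with probability at most $\pi$, with a bounded range of dependence. Then a given box lies in an animal of size $T$ with at least $\epsilon'T$ flags with probability at most
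$$e^{CT}\pi^{\epsilon'T/C}\le e^{-T}, \tag{5}$$
provided that $\pi$ is small in terms of $\epsilon'$. This follows by summing over animals and their flagged subsets, and keeping a well-separated part of each subset.

*Step 1: cost controls the number of cubes visited.* Flag a cube $Q$ if $u_0\sum\kappa(y)>\frac14$, where the sum is over $y\in\Pi$ within $Ch$ of $Q$. Take $C$ large enough to include every ball of $\mathcal C_{u_0}$ that meets the closure of $3Q$. The sum is almost surely finite, and its law does not depend on $N$. So we can fix $u_0$ such that (5) holds with $\epsilon'=\frac12$. Call an animal *crowded* if at least half of its cubes are flagged.

Suppose that a curve meets an unflagged cube $Q$ and is not contained in $3Q$. Then one of its coordinates changes by $h$ within the closure of $3Q$. The balls cover at most $h/2$ of that coordinate's range, so this part of the curve costs at least $h/2$.

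Tripled cubes have bounded overlap. A curve of diameter greater than $3\sqrt n\,h$ that meets every cube of an uncrowded animal of size $T$ therefore costs at least $cTh$.

By (5), with probability $1-o(1)$, no crowded animal of size at least $\log^2N$ meets $\Theta$. Every track meets at least $1/h$ cubes. So a track of cost at most $V$ meets $O(V/h)$ cubes.

*Step 2: the exceptional set.* Put $T_0=\lceil\log^2V\rceil$ and $\Delta=T_0h$. Group the cubes into blocks with side $\Delta$ in the first $m$ coordinates and side $\lceil V\rceil\Delta$ in the others. Flag a block if one of its cubes lies in a crowded animal of size $T_0$. This has probability at most $T_0^n\lceil V\rceil^ke^{-T_0}$, which tends to zero as $V\to\infty$. The range of dependence is a bounded number of blocks.

Cut $[0,1]$ into slots at the multiples of $\Delta$. Suppose that the track meets $M_i$ cubes during slot $i$, so that $\sum_iM_i\lesssim V/h$. Walking around a spanning tree of these cubes shows that they lie in $O(1+M_ih/(V\Delta))$ blocks. The whole track therefore meets between $1/\Delta$ and $C/\Delta$ blocks.

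Apply (5) to the blocks with $\epsilon'=\epsilon/C$, noting that $1/\Delta\ge\log^2N$. With probability $1-o(1)$, every such track meets at most $\epsilon/\Delta$ flagged blocks. Let $S$ be the union of the slots in which it meets one. Then $|S|\le\epsilon$.

*Step 3: the interpolant.* On each slot in $S$, interpolate $\zeta$ linearly between the endpoints. These slots contribute variation $\lesssim h\sum_iM_i\lesssim V$.

On any other slot, place knots at both endpoints and whenever the track reaches distance $C_1\Delta$ from the previous knot. For large $C_1$, each completed step meets every cube of some animal of size $T_0$ containing its starting cube. That animal is not crowded, so the step costs at least $c\Delta$.

Linear interpolation between the knots thus has variation $\lesssim\Delta+(\text{cost of the slot})$. Summing over slots gives $O(V)$. The interpolant stays within $2C_1\Delta$ of $\zeta$, and $2C_1\Delta\le hV^{1/n}$ once $V_0$ is large. ∎

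## Supp. 4 Proof of Theorem 1(b)

**The second term.** If $(r,\hat z(r))\in\mathcal C_u$, then $r$ lies in the projection of a ball centered in $[-3,3]^n$. By Lemma 3(a) and Jensen's inequality, $\mathbb EY_l([-3,3]^n)\lesssim\pi_lN$. Since $m<n$, every estimator satisfies
$$\mathbb E[1-\mu_u]\lesssim\sum_l(uh2^l)^m\pi_lN\lesssim N(uh)^m.$$
For $u=cN^{1/n-1/m}$ with small $c$, the left side is at most $\frac14$. Lemma 2 then gives $\mathrm{Err}_p\gtrsim N^{-1/m}h^{s-1}$.

**The first term.** We may assume that $\Lambda^\gamma\le N^{1/m-1/n}$, since otherwise the second term dominates. With $C_2$ large and $c_1$ small, define $V$ and $u$ by
$$V^{k/n}=(C_2\Lambda)^\gamma,\qquad u=c_1V^{-k/n}(\log V)^{-\iota}.$$
Then $V_0(\frac14)\le V\le N^2$, and the definition of $\gamma$ gives
$$\Lambda\,u^{p(1-1/q)}\le V/C_2. \tag{6}$$

We claim that, with probability $1-o(1)$, *every track of cost at most $V$ spends time at most $\frac12$ in $\mathcal C_u$.*

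Put $l^*=\lceil\log_2(1/u)\rceil$, and assign $y\in\Pi$ to class $\min\{\lfloor\log_2\kappa(y)\rfloor,l^*\}$. A ball of class $l$ has radius $O(uh2^l)$. For this class, use boxes with side
$$a_l=h(\pi_lV^k)^{-1/n}$$
in the first $m$ coordinates and side $b_l=Va_l$ in the others. Their volume is $1/(\pi_lN)$. The choice of $\epsilon_0$ ensures that
$$N^{-3}\le a_l\le hV^{\epsilon_0}(\log N)^{C}\le(\log N)^{-2}.$$
So Lemma 3(b) holds for all $O(\log N)$ classes at once, with probability $1-o(1)$. Furthermore,
$$\Sigma:=\sum_{l\le l^*}\frac{uh2^l}{a_l}=uV^{k/n}\sum_{l\le l^*}2^l\pi_l^{1/n}\lesssim c_1\big(1+\log(1/c_1)\big)^{\iota},$$
because the last sum is $O(1)$ if $J=1$ and at most $(l^*+1)^J$ otherwise. Choose $c_1$ so that $\Sigma\le1$.

Take $\bar\zeta$ and $S$ from Lemma 4 with $\epsilon=\frac14$. A ball of class $l$ has radius $O(a_l)$, and $hV^{1/n}\lesssim b_l$. So if the track visits this ball at a time outside $S$, the ball's center lies within boundedly many boxes of the track of $\bar\zeta$. By Lemma 3(b), there are $\lesssim1/a_l+V/b_l=2/a_l$ such balls.

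Time is a coordinate of the track, so the time spent in a ball is at most its diameter. The total time in $\mathcal C_u$ is therefore at most $\frac14+C\Sigma$. This proves the claim for small $c_1$.

Now suppose that $\mathrm{Err}_p(\hat f)\le c_2uh^s$. Lemma 2, at levels $u$ and $u_0$, gives
$$\mathbb E[1_\Omega\mu_u]\lesssim c_2^p,\qquad \mathbb E[1_\Omega\mu_{u_0}]\lesssim c_2^pu^p.$$
If $c_2$ is small, there is an outcome on which the claim holds, $\mu_u\le\frac14$ and $\mu_{u_0}\le u^p$.

On this outcome, consider the tracks $\zeta(t)=\hat z(t,r')$, indexed by $r'$. For $m=1$ there is just one. Each track of cost at most $V$ spends at least half its time outside $\mathcal C_u$, so such tracks have measure at most $\frac12$. The average cost is thus at least $V/2$.

On the other hand, Hölder's inequality and (6) bound the average cost by
$$1+\Lambda\,\mu_{u_0}^{1-1/q}\le1+V/C_2.$$
This is a contradiction for large $C_2$. Hence $\mathrm{Err}_p\gtrsim uh^s\asymp h^s\Lambda^{-\gamma}(\log\Lambda)^{-\iota}$. ∎

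## Supp. 5 Proof of Theorem 2

The statement about STEPSTONE follows from Theorem 1(a), whose first term dominates when $\Lambda\le N^{1/m}$. For the lower bound, use the prior of Supp. Sec. 2 and put $K_0=(N\Lambda^k)^{m/n}$.

**Many samples can be fitted.** Let $\delta=(N\Lambda^k)^{-1/n}$, so that $\Lambda\delta\le1$. Choose $\asymp K_0$ cubic cells $E\subseteq\mathcal R$ of side $\delta$, at mutual distance at least $\delta$. The sets
$$\Psi^{-1}\big(E\times[0,\Lambda\delta/(4\sqrt k)]^k\big)$$
are disjoint subsets of $\Theta$, each of volume $\asymp1/N$. Given $g$, the events that they contain a sample have probability at least $c$ and are pairwise negatively correlated. By Chebyshev's inequality, at least $c_3K_0$ of the sets are occupied, with probability $1-o(1)$.

Pick one sample from each occupied set. Any two of these satisfy
$$\|\theta_i-\theta_j\|\le2\big(\|r_i-r_j\|+\Lambda\delta/4\big)\le\Lambda\|r_i-r_j\|.$$
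Kirszbraun's extension theorem, followed by projection onto $\Theta$, gives a member of $\mathcal F_\infty(\Lambda)$ that fits them all. Thus $K^*\ge c_3K_0$.

**An inverse that stays in $\mathcal C_{u_0}$ fits few samples.** Fix a small $\epsilon>0$, depending on $\tau$, and put $V=\epsilon\Lambda$. If $V<V_0(\epsilon)$, then $\Lambda$ is bounded in terms of $\tau$, and Theorem 1(b) already gives the result. So assume that $V\ge V_0(\epsilon)$.

Put $b=h(V\Lambda^{m-1})^{1/n}$. Use boxes with side $b/V$ in the first coordinate, $b/\Lambda$ in the next $m-1$, and $b$ in the last $k$. Their volume is $1/N$, and $b/V\le h/\epsilon$. Hence Lemma 3(b) applies with $l=0$. Work on the intersection of $\Omega$ with the events of Lemmas 3(b) and 4.

Let $f=(x,z)\in\mathcal F_\infty(\Lambda)$ have $\mu_{u_0}\le\epsilon^2$ and fit $K$ samples. Its tracks $\zeta=z(\cdot,r')$ have average cost at most $2\Lambda\epsilon^2=2\epsilon V$. Define a function $\tilde\zeta$ for each track as follows.

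- If the cost exceeds $V$, let $\tilde\zeta=\zeta$. These tracks have measure at most $2\epsilon$, and $\mathrm{TV}(\tilde\zeta)\le\Lambda=V/\epsilon$.
- Otherwise, apply Lemma 4, and let $\tilde\zeta$ equal $\zeta$ on $S$ and $\bar\zeta$ elsewhere. Then $\mathrm{TV}(\tilde\zeta)\le CV+\epsilon\Lambda\lesssim V$.

In both cases, $\|\tilde\zeta-\zeta\|\le b$ everywhere. The average variation is $O(V)$, with a constant independent of $\epsilon$.

A fitted sample has $\Psi(\theta_i)=(r_i,z(r_i))$. Suppose that $r'$ is within $b/\Lambda$ of the last $m-1$ coordinates of $r_i$, in the maximum norm. Since $f$ is $\Lambda$-Lipschitz, $\Psi(\theta_i)$ then lies within boundedly many boxes of the track of $\tilde\zeta$ over $r'$. Such $r'$ have measure at least $(b/\Lambda)^{m-1}$. Integrating Lemma 3(b) over $r'$ gives
$$K(b/\Lambda)^{m-1}\lesssim V/b,\qquad\text{that is,}\qquad K\le C\epsilon^{k/n}K_0.$$

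Choose $\epsilon$ so that $C\epsilon^{k/n}<\tau c_3$. With probability $1-o(1)$, every member of $\mathcal F_\infty(\Lambda)$ that fits at least $\tau K^*$ samples then has $\mu_{u_0}>\epsilon^2$. Lemma 2 at level $u_0$ gives $\mathrm{Err}_p^p\gtrsim\epsilon^2h^{sp}$. ∎
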